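# Collaborative PAC Learning Without Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Blum, Haghtalab, Procaccia, and Qiao: $k$ players who share a target concept can learn one classifier that is accurate for all of them, with polylogarithmic overhead in sample complexity. The simplest earlier proofs test whether each intermediate classifier is good for each player, and then count bad rounds. We instead multiply a player's weight by $1+\text{error}/\epsilon$. By Bernoulli's inequality, the product of these factors directly bounds the error of the majority vote, so the analysis becomes one chain of inequalities. The proof covers both the centralized and the personalized setting. A short additional argument shows that the same algorithm improves on the best sample complexity bounds known to us.

## 1 Introduction

A group that learns together should spend its effort on the members who are doing worst. Suppose, for example, that $k$ laboratories want a common diagnostic rule, and each sees a different population. If the current rule often fails at one laboratory, then that laboratory should supply more of the next training set. We show that the most literal version of this advice has a very short analysis.

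The setting is the *collaborative PAC* model of Blum et al. [4]. There are $k$ distributions, all labeled by one function from a class of VC dimension $d$, and the goal is error at most $\epsilon$ on each. In the *personalized* variant the players may receive different classifiers. In the *centralized* variant they must share one. Treating the players separately costs $k$ times as many samples as a single task.

The main theorem of Blum et al. [4, Theorem 3.2] states that centralized learning, with confidence $1-\delta$, needs only

$$O\left(\frac{\ln^2 k}{\epsilon}\left((d+k)\ln\frac1\epsilon+k\ln\frac1\delta\right)\right) \tag{1}$$

samples. This is the theorem we reprove. We do not revisit their lower bounds.

### 1.1 Overview of Results

In Section 3, we prove that

$$O\left(\frac{\ln k}{\epsilon}\left(d\ln\frac1\epsilon+k\ln\frac k\delta\right)\right) \tag{2}$$

samples suffice in the centralized setting (Theorem 3.1). This implies (1) for all parameter values, as well as the personalized bound of [4, Theorem 3.1]. The only results we import are the single-distribution PAC bound and the Chernoff bound.

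The simplification comes from Lemma 3.2. For any $t$ classifiers and any distribution, the majority vote $g$ satisfies

$$\left(1+\frac{\mathrm{err}(g)}{\epsilon}\right)^{t/2}\le\ \prod_{r=1}^t\left(1+\frac{\mathrm{err}(f^{(r)})}{\epsilon}\right).$$

Our algorithm uses an estimate of the right-hand side as the player's weight.

In Section 4, which is not needed for (1) or (2), we run the same algorithm with fewer samples and obtain

$$O\left(\frac1\epsilon\left(d\ln k\,\ln\frac1\epsilon+k\ln\frac k\delta\right)\right). \tag{3}$$

### 1.2 Related Work

Blum et al. [4] prove (1) by grouping the players according to how many tests they have failed and solving a recurrence for the group sizes. They also sketch an alternative based on boosting [8], which they credit to their reviewers.

Chen, Zhang, and Zhou [7] and Nguyen and Zakynthinou [13] independently developed that alternative. Their algorithms BasicMW and R1 attain (2), and their analyses are the simplest earlier proofs we know. We keep their outline: learn on a weighted mixture, track the total weight, and return a majority vote. They double a player's weight when a threshold test fails, and the more recent algorithm of Haghtalab, Montasser, and Qiao [9] also uses such a test. Section 3.3 lists the steps that we remove.

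Both [7] and [13] also give a second algorithm, with a longer analysis based on Azuma's inequality. In the form given in [7], which uses Hanneke's learner [10], it needs $O((d+k)\ln(k/\delta)/\epsilon)$ samples. With the same single-distribution learner, (3) is at least as good as both earlier bounds.

Updates without thresholds appear in the agnostic setting. Awasthi, Haghtalab, and Zhao [3] run Hedge on the empirical errors, using a number of rounds that grows with $1/\epsilon$. They also spread the cost of confidence across rounds, as we do in Section 4.

Several of our ingredients are standard. Linear multiplicative updates are surveyed in [2]. Comparing one product with a sum of products is the usual analysis of mixtures under logarithmic loss [6, Chapter 9]. Measuring sampling error relative to $\epsilon+\mathrm{err}$ is familiar from Haussler [11]. Lemma 3.2 is a geometric-mean counterpart of the folklore fact that a majority vote has at most twice the average error of its voters. We have not seen it, or the bound (3), in earlier work.

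## 2 Model

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension $d$. For a distribution $D$ on $\mathcal X\times\{0,1\}$, write $\mathrm{err}_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$. For a sample $T$, write $\mathrm{err}_T(f)$ for the fraction of $T$ that $f$ mislabels.

The players have distributions $D_1,\dots,D_k$, and some $f^*\in\mathcal F$ has zero error on all of them. An algorithm may adaptively request independent samples from any player. It can therefore sample from a mixture of the $D_i$ by first choosing a player at random. It *$(\epsilon,\delta)$-learns* $\mathcal F$ in the centralized setting if, with probability at least $1-\delta$, its output $g$ satisfies $\mathrm{err}_{D_i}(g)\le\epsilon$ for every $i\in[k]$. As in [4], $g$ may lie outside $\mathcal F$. We take $k\ge2$ and $\epsilon,\delta\in(0,1/2]$, so that the logarithms in our bounds are bounded away from zero. Larger values of $\epsilon$ or $\delta$ can be replaced by $1/2$.

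We use two textbook facts.

**PAC bound** [1, 5]. There is $m_{\epsilon,\delta}=O\big(\frac1\epsilon(d\ln\frac1\epsilon+\ln\frac1\delta)\big)$ such that, for every $D$ labeled by a member of $\mathcal F$, with probability at least $1-\delta$, every $f\in\mathcal F$ consistent with $m_{\epsilon,\delta}$ independent samples from $D$ has $\mathrm{err}_D(f)\le\epsilon$.

**Chernoff bound** [12, Theorem 2.1]. If $X$ is binomial with mean $\mu$ and $a>0$, then $\Pr[|X-\mu|\ge a]\le2e^{-a^2/(2\mu+a)}$.

## 3 Sample Complexity Upper Bound

### 3.1 The Algorithm

Define the *cost* of a classifier on a distribution $D$ by

$$c_D(f)=1+\frac{\mathrm{err}_D(f)}{\epsilon},$$

and define $c_T(f)$ likewise for a sample $T$. We want a classifier whose cost is at most $2$ for every player. In each round, the algorithm learns on the weighted mixture of the players, and then multiplies each player's weight by the cost observed on that player's data.

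---

**Algorithm 1** PRODUCT OF COSTS, with parameter $n$

---

Set $t=\lceil25\ln k\rceil$ and $w_i^{(0)}=1$ for all $i\in[k]$. Write $W^{(r)}=\sum_i w_i^{(r)}$.

For $r=1,\dots,t$:

1. Draw $m_{\epsilon/10,\,\delta/(2t)}$ samples from $\tilde D_r=\sum_i w_i^{(r-1)}D_i\,/\,W^{(r-1)}$, and let $f^{(r)}\in\mathcal F$ be consistent with them.
2. For each $i$, draw a fresh sample $T_{i,r}$ of size $n$ from $D_i$, and set $w_i^{(r)}=w_i^{(r-1)}\,c_{T_{i,r}}(f^{(r)})$.

Return the majority vote $g$ of $f^{(1)},\dots,f^{(t)}$, breaking ties arbitrarily.

---

**Theorem 3.1.** With $n=\lceil\frac{210}{\epsilon}\ln\frac{4kt}{\delta}\rceil$, Algorithm 1 $(\epsilon,\delta)$-learns $\mathcal F$ in the centralized setting, and the number of samples it draws is

$$O\left(\frac{\ln k}{\epsilon}\left(d\ln\frac1\epsilon+k\ln\frac k\delta\right)\right).$$

Since $k\ln(k/\delta)=O\big(\ln k\cdot k\ln(1/\delta)\big)$, this implies (1).

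### 3.2 Analysis

We need one lemma.

**Lemma 3.2.** Let $g$ be a majority vote of classifiers $f^{(1)},\dots,f^{(t)}$. For every distribution $D$,

$$c_D(g)^{t/2}\le\prod_{r=1}^t c_D(f^{(r)}).$$

*Proof.* Costs are at least $1$, so we may assume $\mathrm{err}_D(g)>0$. Let $a_r=\Pr_D[f^{(r)}\text{ errs}\mid g\text{ errs}]$. Whenever $g$ errs, at least half of the voters err, so $\sum_r a_r\ge t/2$. Bernoulli's inequality, $1+ax\ge(1+x)^a$ for $a\in[0,1]$ and $x\ge0$, gives

$$c_D(f^{(r)})\ \ge\ 1+a_r\,\frac{\mathrm{err}_D(g)}{\epsilon}\ \ge\ c_D(g)^{a_r}.$$

Multiply over $r$. $\square$

*Proof of Theorem 3.1.* With probability at least $1-\delta$, the following hold for all $r\in[t]$ and $i\in[k]$:

$$\text{(A)}\quad c_{\tilde D_r}(f^{(r)})\le1.1,\qquad\qquad\text{(B)}\quad 0.9\le\frac{c_{T_{i,r}}(f^{(r)})}{c_{D_i}(f^{(r)})}\le1.1.$$

Indeed, condition on everything that precedes the relevant sample. By the PAC bound, each instance of (A) fails with probability at most $\delta/(2t)$. For (B), let $p=\mathrm{err}_{D_i}(f^{(r)})$. Failure means that the number of mistakes on $T_{i,r}$ differs from its mean $np$ by more than $a=n(\epsilon+p)/10$. As $np\le10a$, the Chernoff bound gives probability at most $2e^{-a/21}\le2e^{-n\epsilon/210}\le\delta/(2kt)$. A union bound proves the claim.

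Assume (A) and (B). Cost is linear in the distribution, so

$$W^{(r)}\le1.1\sum_i w_i^{(r-1)}c_{D_i}(f^{(r)})=1.1\,W^{(r-1)}c_{\tilde D_r}(f^{(r)})\le1.21\,W^{(r-1)}.$$

Hence, by Lemma 3.2 and (B), every player $i$ satisfies

$$c_{D_i}(g)^{t/2}\ \le\ \prod_{r=1}^t c_{D_i}(f^{(r)})\ \le\ \frac{w_i^{(t)}}{0.9^t}\ \le\ \frac{W^{(t)}}{0.9^t}\ \le\ k\left(\frac{1.21}{0.9}\right)^t.$$

Thus $c_{D_i}(g)\le k^{2/t}(1.21/0.9)^2\le e^{0.08}\cdot1.81<2$, which means $\mathrm{err}_{D_i}(g)<\epsilon$.

The algorithm draws $t\,(m_{\epsilon/10,\delta/(2t)}+kn)$ samples. Since $t=O(\ln k)$, this is the stated bound. $\square$

We remark that the single-distribution learner enters only through (A). Any learner that achieves error $\epsilon/10$ on mixtures of the players, with confidence $1-\delta/(2t)$, can replace Step 1, whether or not the labels are realizable.

### 3.3 Comparison with Earlier Proofs

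The proofs of (2) in [7, 13] use the same two textbook facts and also track the total weight. Because they sort classifiers into good and bad ones for each player, they need the following steps.

| Step in [7, 13] | In the proof above |
|---|---|
| Build a test that accepts errors below one level and rejects errors above another | No test; the estimate (B) is used directly |
| Bound the weight of the rejected players by Markov's inequality | Not needed, since the update is linear |
| Convert each final weight into a bound on the number of bad rounds | Not needed |
| Discard the bad classifiers, and show that a supermajority of good ones votes accurately | Lemma 3.2, which assumes nothing about the voters |

Those proofs coordinate four intermediate error levels (in [7], $\epsilon/120$, $\epsilon/12$, $\epsilon/6$, and $\epsilon/4$) and a supermajority fraction. Ours uses the single level $\epsilon/10$.

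The thresholds addressed a real obstacle. A player of small weight may suffer error close to $1$ in some round, so its *average* error over $O(\ln k)$ rounds can far exceed $\epsilon$. The usual route, from weights to average error and then to the vote, therefore requires truncated errors. Lemma 3.2 goes from the product straight to the vote, so nothing needs to be truncated.

## 4 A Sharper Upper Bound

Condition (B) asks for all $kt$ estimates to be accurate, but the proof uses only their products over the rounds. Controlling these products directly saves a factor of $\ln k$ in Step 2.

**Theorem 4.1.** Let $b=28+\frac{20}{t}\ln\frac{4k}{\delta}$. With $n=\lceil40b/\epsilon\rceil$, Algorithm 1 $(\epsilon,\delta)$-learns $\mathcal F$ in the centralized setting, and the number of samples it draws is

$$O\left(\frac1\epsilon\left(d\ln k\,\ln\frac1\epsilon+k\ln\frac k\delta\right)\right).$$

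The following moment bound, proved in Appendix A, takes the place of (B).

**Lemma 4.2.** Fix $f$ and $D$, let $b\ge28$, and let $T$ consist of $n\ge40b/\epsilon$ independent samples from $D$. Then $R=c_T(f)/c_D(f)$ satisfies $\mathbb E[R^b]\le e^{b/20}$ and $\mathbb E[R^{-b}]\le e^{b/20}$.

*Proof of Theorem 4.1.* For $i\in[k]$, let $R_{i,r}=c_{T_{i,r}}(f^{(r)})/c_{D_i}(f^{(r)})$. Let $\bar R_r$ be the average of $R_{1,r},\dots,R_{k,r}$ with weights proportional to $w_i^{(r-1)}c_{D_i}(f^{(r)})$. By linearity of cost,

$$W^{(r)}=W^{(r-1)}\,c_{\tilde D_r}(f^{(r)})\,\bar R_r.$$

Condition on everything before Step 2 of round $r$, which fixes $f^{(r)}$ and the averaging weights. By Lemma 4.2, each $R_{i,r}^{-b}$ has conditional expectation at most $e^{b/20}$. By the same lemma and the convexity of $x\mapsto x^b$, so does $\bar R_r^{\,b}$. Taking these expectations one round at a time, we see that each of the $k+1$ products

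$$Z_0=\prod_{r=1}^t\bar R_r,\qquad Z_i=\prod_{r=1}^t R_{i,r}^{-1}\quad(i\in[k])$$

has $b$-th moment at most $e^{bt/20}$. By Markov's inequality, each exceeds $e^{t/10}$ with probability at most $e^{-bt/20}\le\delta/(4k)$.

As before, (A) fails in some round with probability at most $\delta/2$. So, with probability at least $1-\delta$, (A) holds in every round and all $k+1$ products are at most $e^{t/10}$. In that case Lemma 3.2 gives, for every $i$,

$$c_{D_i}(g)^{t/2}\le\prod_{r=1}^t c_{D_i}(f^{(r)})=w_i^{(t)}Z_i\le W^{(t)}Z_i\le k\,(1.1)^t Z_0Z_i\le e^{0.34t},$$

where we used $k\le e^{0.04t}$ and $1.1\le e^{0.1}$. Thus $c_{D_i}(g)\le e^{0.68}<2$.

Over all rounds, Step 2 draws $ktn=O(ktb/\epsilon)=O(\frac k\epsilon\ln\frac k\delta)$ samples. Step 1 draws $O\big(\frac{\ln k}{\epsilon}(d\ln\frac1\epsilon+\ln\frac t\delta)\big)$ samples, and $\ln k\,\ln\frac t\delta=O(k\ln\frac k\delta)$. $\square$

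Hanneke [10] gives an $(\epsilon,\delta)$-learner for a single realizable distribution that uses $O((d+\ln\frac1\delta)/\epsilon)$ samples. Using it in Step 1 turns Theorem 4.1 into

$$O\left(\frac{d\ln k+k\ln(k/\delta)}{\epsilon}\right).$$

This can be strictly better than both bounds of [7, 13]. For constant $\epsilon$, $d=\Theta(k\ln k)$, and $\ln(1/\delta)=\ln^2k$, those bounds have order $k\ln^3k$, while ours has order $k\ln^2k$.

## A Proof of Lemma 4.2

Let $p=\mathrm{err}_D(f)$ and $c=c_D(f)$, and let $X$ be the number of mistakes of $f$ on $T$. From $|u|\le|e^{u/2}-e^{-u/2}|$ and $c_T(f)\ge1$, we get

$$|\ln R|\le\left|R^{1/2}-R^{-1/2}\right|=\frac{|c_T(f)-c|}{\sqrt{c_T(f)\,c}}\le\frac{|X-np|}{n\epsilon\sqrt c}.$$

Put $s=b/(n\epsilon\sqrt c)\le1$. Then both $R^b$ and $R^{-b}$ are at most $e^{s(X-np)}+e^{-s(X-np)}$. For $|u|\le1$,

$$\mathbb E\,e^{u(X-np)}=\big(1+p(e^u-1)\big)^ne^{-unp}\le e^{np(e^u-1-u)}\le e^{npu^2}.$$

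Finally, since $\epsilon c=\epsilon+p$,

$$nps^2=\frac{b^2}{n\epsilon}\cdot\frac{p}{\epsilon+p}\le\frac b{40}.$$

Both moments are therefore at most $2e^{b/40}$, which is at most $e^{b/20}$ because $b/40\ge0.7>\ln2$. $\square$
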